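# The Inverse Problem for Directional Subdifferentials at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which sets and mappings occur as the directional normal cones and subdifferentials at infinity of Kien, Tuyen and Nghi. For a fixed direction $u$, we characterize the normal cones of closed sets and the pairs of limiting and singular subdifferentials of lower semicontinuous functions. In particular, a nonempty compact set is the subdifferential at infinity of a Lipschitz function in direction $u$ if and only if its projection onto $u$ is an interval. We then let $u$ vary. For each Lipschitz function $f_0$, we characterize all mappings $u\mapsto\partial f(\infty;u)$ with $f$ Lipschitz and $f=f_0+o(\|x\|)$. As applications, we obtain explicit criteria for mappings with connected, convex or finite values.

**Keywords** Directional subdifferentials at infinity · Directional normal cones at infinity · Prescribed subdifferentials · Darboux property · Blow-downs

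## 1 Introduction

Limiting subdifferentials are nonconvex, which accounts for their precision in optimality conditions and also makes their possible shapes hard to describe (see [15, 17]).

Normal cones and subdifferentials at infinity were introduced by Nguyen and Pham [16] in the Clarke setting and by Kim, Nguyen and Pham [14] in the limiting setting. Bao and Nam [2] developed the convex theory, and Hu [12] related the asymptotic gradient values of a $C^1$ function to its gradient range. Building on [10], Kien, Tuyen and Nghi [13] split the limiting constructions according to the direction of escape. They obtained a cone $N_\Omega(\infty;u)$ and sets $\partial f(\infty;u)$, $\partial^\infty f(\infty;u)$ for each unit vector $u$, together with calculus rules and optimality conditions.

In these objects the direction and the subgradients lie in the same space. It is therefore natural to ask: *what does the direction impose on the subgradients, and which sets and mappings actually occur?*

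The closest results concern finite points. Henrion [11] realized every compact set as a limiting subdifferential up to homeomorphism, and exactly as a partial limiting subdifferential. Daniilidis, Deville and Tapia-García [9] realized all compact connected sets with nonempty interior by one differentiable function. Prescribed subdifferential mappings were studied in [4, 5], Clarke subdifferential mappings were characterized in [3], and limits of gradients of approximating functions were studied in [8]. To our knowledge, no characterization is available for the directional limiting objects. We prove the following.

- For a fixed direction, we find all possible cones $N_\Omega(\infty;u)$ and all possible pairs $(\partial f(\infty;u),\partial^\infty f(\infty;u))$, in every dimension and without regularity assumptions (Theorems 3.1 and 3.2).
- For all directions at once, we find all mappings $\partial f(\infty;\cdot)$ of Lipschitz functions that agree with a given one up to $o(\|x\|)$ (Theorem 3.3). The values may be nonconvex and disconnected.

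Three of our devices are borrowed. The interior-minimum argument is that of Darboux's theorem. Taking a minimum with a local competitor is the bump step of Perron's method [7]. Gluing rescaled limits on annuli follows Azarin's theory of limit sets [1].

Section 2 collects the tools, and Section 3 proves the three theorems. Section 4 contains applications, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb S$ and $\mathbb B$ be the unit sphere and closed unit ball of $\mathbb R^n$. Let $\mathbb B_r(x)$ be the closed ball with center $x$ and radius $r$, and put $\mathbb B_r:=\mathbb B_r(0)$. We write
$$\hat x:=x/\|x\|,\qquad [t]_+:=\max\{t,0\},\qquad \langle K,u\rangle:=\{\langle\xi,u\rangle\mid\xi\in K\}.$$
The symbols $\sigma_D$, $\delta_D$, $d_D$ and $\operatorname{co}D$ denote the support function, indicator function, distance function and convex hull of $D$. The asymptotic cone $D^\infty$ consists of the limits of $x_k/t_k$ with $x_k\in D$ and $t_k\to+\infty$. Cones contain $0$, and singletons count as intervals. "Lipschitz" means globally Lipschitz, and "l.s.c." means lower semicontinuous with values in $\mathbb R\cup\{+\infty\}$.

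### 2.2 Normal Cones and Subdifferentials

We denote by $\widehat\partial f$, $\partial f$ and $\partial^\infty f$ the regular, limiting and singular subdifferentials, and by $\widehat N_\Omega$ and $N_\Omega$ the regular and limiting normal cones. The following facts are standard; see [17, Chapters 8–10] and [6, 15].

**(F1)** If $f$ is l.s.c., then $\widehat\partial f$ is nonempty on a dense subset of $\operatorname{dom}f$. Each $\xi\in\partial f(x)$ is a limit of regular subgradients at points tending to $x$.

**(F2)** Let $f_1,f_2$ be l.s.c. and finite at $x$, with $\partial^\infty f_1(x)\cap(-\partial^\infty f_2(x))=\{0\}$. Then $\partial(f_1+f_2)(x)\subset\partial f_1(x)+\partial f_2(x)$, and this sum contains $0$ if $x$ is a local minimizer of $f_1+f_2$. The qualification condition holds if one function is locally Lipschitz. For closed $\Omega$, one has $\partial\delta_\Omega=\partial^\infty\delta_\Omega=N_\Omega$.

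**(F3)** A limiting subgradient of a finite minimum of locally Lipschitz functions is a limiting subgradient of an active one. A limiting normal to a finite union of closed sets is a limiting normal to one of them.

**(F4)** If $g$ is locally Lipschitz, then $\partial g$ is upper semicontinuous with nonempty compact values. The set $\operatorname{co}\partial g(x)$ is the convex hull of the limits of $\nabla g(z)$ as $z\to x$ through points of differentiability. Moreover,
$$g(y)-g(x)\le\int_0^1\sigma_{\partial g(x+s(y-x))}(y-x)\,ds .$$

**(F5)** If continuous functions $g_k$ converge locally uniformly to $g$ and $\xi\in\partial g(x)$, then along a subsequence there are $x_k\to x$ and $\xi_k\in\partial g_k(x_k)$ with $\xi_k\to\xi$.

### 2.3 Directional Constructions at Infinity

For $u\in\mathbb S$, the notation $x\xrightarrow{u}\infty$ means that $\|x\|\to\infty$ and $\hat x\to u$. Let $\Omega$ be closed with $u\in\Omega^\infty$, and let $f$ be l.s.c. with $u\in(\operatorname{dom}f)^\infty$. By [13, Propositions 3.2 and 3.6],
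$$N_\Omega(\infty;u)=\operatorname*{Lim\,sup}_{x\xrightarrow{u}\infty}\widehat N_\Omega(x)=\operatorname*{Lim\,sup}_{x\xrightarrow{u}\infty}N_\Omega(x),$$
$$\partial f(\infty;u)=\operatorname*{Lim\,sup}_{x\xrightarrow{u}\infty}\widehat\partial f(x)=\operatorname*{Lim\,sup}_{x\xrightarrow{u}\infty}\partial f(x),$$
$$\partial^\infty f(\infty;u)=\operatorname*{Lim\,sup}_{x\xrightarrow{u}\infty,\ r\downarrow0}r\,\partial f(x)\supset\operatorname*{Lim\,sup}_{x\xrightarrow{u}\infty}\partial^\infty f(x).$$

For $R>0$ and $0<\theta<1$, put
$$U_\theta:=\{v\in\mathbb S\mid\|v-u\|<\theta\},\qquad W_{R,\theta}:=\{x\mid\langle x,u\rangle>R,\ \hat x\in U_\theta\}.$$
The set $U_\theta$ is connected, and $W_{R,\theta}$ is open and convex. If $y$ is fixed and $z\xrightarrow{u}\infty$, then eventually $z\in W_{R,\theta}$ and $(z-y)/\|z-y\|\in U_\theta$.

For a unit vector $\eta\perp u$, we shall use the function
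$$w(x):=\langle\eta,\hat x\rangle+2\sin\log\log\|x\|\qquad(\|x\|>e).$$
There are arbitrarily large spheres centered at $0$ on which $w\le-1$, and arbitrarily large ones on which $w\ge1$. Also,
$$\|x\|\nabla w(x)=\eta-\langle\eta,\hat x\rangle\hat x+O(1/\log\|x\|)\longrightarrow\eta\quad\text{as }x\xrightarrow{u}\infty. \tag{1}$$

## 3 Realization of Directional Normal Cones and Subdifferentials at Infinity

The direction $u\in\mathbb S$ is fixed in the first two subsections and varies in the third.

### 3.1 Directional Normal Cones at Infinity

The only restriction on a nontrivial normal cone is that its nonzero vectors cannot all lie strictly on one side of $u^\perp$.

**Theorem 3.1** *Let $K\subset\mathbb R^n$ be a closed cone. There is a closed set $\Omega$ with $u\in\Omega^\infty$ and $N_\Omega(\infty;u)=K$ if and only if either $K=\{0\}$ or there are $a,b\in K\cap\mathbb S$, possibly equal, with $\langle a,u\rangle\ge0\ge\langle b,u\rangle$.*

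*Proof* **Necessity.** Suppose that $K=N_\Omega(\infty;u)\ne\{0\}$ and that, for some $s\in\{-1,1\}$, we have $s\langle\xi,u\rangle>0$ for all nonzero $\xi\in K$. By compactness of $\mathbb S$, there are $R,\theta$ such that $s\langle\xi,v\rangle>0$ whenever $x\in\Omega\cap W_{R,\theta}$, $0\neq\xi\in N_\Omega(x)$ and $v\in U_\theta$.

Since $K\neq\{0\}$, some sequence tending to infinity in direction $u$ consists of points with nonzero regular normals. Choose two of these points, $y,z\in W_{R,\theta}$, so that $v:=(z-y)/\|z-y\|\in sU_\theta$. Every nonzero normal $\xi$ at a point of $\Omega\cap[y,z]$ then satisfies $\langle\xi,v\rangle>0$.

The regular normal at $y$ shows that $y+tv\notin\Omega$ for small $t>0$. Let $\bar x$ be the first point of $\Omega$ on $(y,z]$. It locally minimizes $\langle v,\cdot\rangle$ on $\Omega\cap(y+\mathbb Rv)$. As $N_\Omega(\bar x)\cap v^\perp=\{0\}$, (F2) gives $0\in v+N_\Omega(\bar x)+v^\perp$. Hence some $\xi\in N_\Omega(\bar x)$ has $\langle\xi,v\rangle=-1$, a contradiction.

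**Sufficiency.** If $K=\{0\}$, take $\Omega=\mathbb R^n$. Otherwise we first construct a closed set $\Omega_0$ and radii $S_1<T_1<S_2<T_2<\cdots\to\infty$ such that:

- each sphere $\|x\|=S_k$ lies in the interior of $\Omega_0$;
- $T_ku\notin\Omega_0$;
- $N_{\Omega_0}(\infty;u)\subset K$.

If $K$ contains a unit vector $\eta\perp u$, take $\Omega_0:=\mathbb B_3\cup\{x\mid\|x\|\ge3,\ w(x)\le0\}$. Choose the radii so that $w\le-1$ on the spheres of radius $S_k$ and $w\ge1$ on those of radius $T_k$. The third property follows from (1).

In the remaining case, $\langle a,u\rangle>0>\langle b,u\rangle$. Choose $\kappa\in(0,1)$ so that $u$ belongs to the open set
$$Q:=\{x\mid\langle a,x\rangle>\kappa\|x\|,\ \langle b,x\rangle<-\kappa\|x\|\}.$$
Take $S_1:=1$, $T_k:=2S_k/\kappa$ and $S_{k+1}:=3T_k/\kappa$, and put
$$H_k:=\{x\in Q\mid\langle a,x\rangle>2S_k,\ \langle b,x\rangle>-\kappa S_{k+1}/2\}.$$
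Then $T_ku\in H_k\subset\{2S_k<\|x\|<S_{k+1}/2\}$. Let $\Omega_0:=\mathbb R^n\setminus\bigcup_kH_k$. Near each point of $Q$, this set coincides with $\mathbb R^n$ or with a union of two half-spaces having outer normals $a$ and $b$. The third property follows from (F3).

Now choose $\xi_k\in K\cap\mathbb S$ so that every point of $K\cap\mathbb S$ is a cluster point of $(\xi_k)$, and set
$$\Omega:=\Omega_0\cup\bigcup_k\{x\mid S_k\le\|x\|\le S_{k+1},\ \langle\xi_k,x-T_ku\rangle\le0\}.$$
This set is closed, and the spheres $\|x\|=S_k$ lie in its interior. Between consecutive spheres, (F3) gives $N_\Omega(x)\subset N_{\Omega_0}(x)\cup\mathbb R_+\xi_k$. Finally, $N_\Omega(T_ku)=\mathbb R_+\xi_k$. Therefore $N_\Omega(\infty;u)=K$. □

### 3.2 Directional Subdifferentials at Infinity in a Fixed Direction

Given $A,B\subset\mathbb R^n$, define $I_u(A,B)\subset[-\infty,+\infty]$ by starting from $\langle A,u\rangle$ and

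- adding $+\infty$ if $\langle b,u\rangle>0$ for some $b\in B$;
- adding $-\infty$ if $\langle b,u\rangle<0$ for some $b\in B$.

The next theorem is a Darboux property at infinity together with its converse.

**Theorem 3.2** *Let $A,B\subset\mathbb R^n$. There is an l.s.c. function $f$ with $u\in(\operatorname{dom}f)^\infty$ and*
$$\partial f(\infty;u)=A,\qquad\partial^\infty f(\infty;u)=B$$
*if and only if $A$ is closed, $B$ is a closed cone, $A^\infty\subset B$, and at least one of the following holds:*

*(a) $B\cap u^\perp\ne\{0\}$;*

*(b) $I_u(A,B)$ is a nonempty interval of $[-\infty,+\infty]$.*

*The function can always be chosen locally Lipschitz, and it can be chosen Lipschitz if $B=\{0\}$.*

*Proof* **Necessity.** Closedness of $A$ and $B$, the cone property and the inclusion $A^\infty\subset B$ follow from Section 2.3 by diagonal arguments. Assume that $B\cap u^\perp=\{0\}$, and put $I:=I_u(A,B)$.

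By (F1), there are subgradients along some sequence $x_k\xrightarrow{u}\infty$. They have a cluster point or a limit direction, so $I\ne\emptyset$.

Suppose that a real number $c\notin I$ has points of $I$ on both sides. After replacing $f$ by $f-c\langle u,\cdot\rangle$, we may assume that $c=0$. Thus $A\cap u^\perp=\emptyset$. There are then $R,\theta$ such that
$$\langle\xi,v\rangle\ne0\quad\text{for all }x\in W_{R,\theta},\ \ v\in U_\theta,\ \ \xi\in\partial f(x)\cup(\partial^\infty f(x)\setminus\{0\}). \tag{2}$$
Indeed, otherwise we find counterexamples $\xi_k\perp v_k$ with $x_k\xrightarrow{u}\infty$ and $v_k\to u$. A bounded subsequence of limiting subgradients gives a point of $A\cap u^\perp$. Unbounded or singular subgradients give, after normalization, a unit vector in $B\cap u^\perp$.

Since $I$ has points of both signs, (F1) gives regular subgradients with $\langle\xi,u\rangle<0$ along one sequence tending to infinity in direction $u$, and with $\langle\xi,u\rangle>0$ along another. Choose $y\in W_{R,\theta}$ from the first sequence. Then choose $z\in W_{R,\theta}$ from the second so that $v:=(z-y)/\|z-y\|\in U_\theta$. By (2) and the connectedness of $U_\theta$, the corresponding regular subgradients satisfy
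$$\langle\xi_y,v\rangle<0<\langle\xi_z,v\rangle .$$
Hence $f(y-tv)>f(y)$ and $f(z+tv)>f(z)$ for small $t>0$.

For such $t$, the minimum of $f$ on the segment $[y-tv,z+tv]\subset W_{R,\theta}$ is finite and is attained at a point $\bar x$ other than the endpoints. By (2), we may apply (F2) to $f$ and the indicator of $y+\mathbb Rv$. This gives $\partial f(\bar x)\cap v^\perp\ne\emptyset$, contrary to (2). So (b) holds.

**Sufficiency.** Say that a sequence $(\xi_k)$ *represents* $(A,B)$ if:

- its set of cluster points is $A$;
- the limits of $\hat\xi_k$ along subsequences with $\|\xi_k\|\to\infty$ form the set $B\cap\mathbb S$.

To obtain one, list for $m=1,2,\dots$ a finite $1/m$-net of $A\cap\mathbb B_m$, followed by the points $\lambda b$, where $b$ runs through a finite $1/m$-net of $B\cap\mathbb S$. Take $\lambda=m/|\langle b,u\rangle|$ if $\langle b,u\rangle\neq0$, and $\lambda=m$ otherwise. The list is infinite because $A\neq\emptyset$ or $B\ne\{0\}$. It represents $(A,B)$ because $A$ and $B$ are closed and $A^\infty\subset B$. For the same reason, inserting finitely many points of $A$ between consecutive terms preserves this property.

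*Case 1: $B$ contains a unit vector $\eta\perp u$.* For $\|x\|>e$, put
$$\chi(x):=\|x\|\sinh\big(w(x)\log\|x\|\big).$$
Since $|w|\le3$, differentiation and (1) give
$$\frac{\nabla\chi(x)}{\log\|x\|\,\cosh(w(x)\log\|x\|)}=\|x\|\nabla w(x)+O(1/\log\|x\|)\longrightarrow\eta\quad\text{as }x\xrightarrow{u}\infty .$$
Thus $\|\nabla\chi\|\to\infty$, with limit direction $\eta$.

Choose radii $e<S_1<T_1<S_2<\cdots\to\infty$ so that $w\le-1$ on $\|x\|=S_k$, $w\ge1$ on $\|x\|=T_k$, and $\sinh\log S_k>\max_{j\le k}\|\xi_j\|$. Define
$$f(x):=\min\{\chi(x),\langle\xi_k,x\rangle\}\qquad(S_k\le\|x\|\le S_{k+1}).$$
Near each sphere $\|x\|=S_k$, the minimum is attained by $\chi$, so the pieces fit together. Extend $f$ to $\mathbb B_{S_1}$ as a Lipschitz function.

Near $T_ku$ we have $f=\langle\xi_k,\cdot\rangle$. By (F3), $\partial f(x)\subset\{\xi_k,\nabla\chi(x)\}$ between the $k$th and $(k+1)$st spheres. Since $\eta\in B$, the function $f$ realizes $(A,B)$.

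*Case 2: $B\cap u^\perp=\{0\}$ and (b) holds.* Write $\tau_k:=\langle\xi_k,u\rangle$. We first arrange that
$$|\tau_{k+1}-\tau_k|=o(1+|\tau_k|). \tag{3}$$
If $A=\emptyset$, then $I_u(A,B)$ is $\{+\infty\}$ or $\{-\infty\}$. In that case $|\tau_k|\to\infty$ and $|\tau_{k+1}-\tau_k|\le1$, so (3) holds already.

If $A\ne\emptyset$, then (b) shows that $\langle A,u\rangle$ is an interval containing $\tau_k$ for all large $k$. Discard finitely many terms. Between $\xi_k$ and $\xi_{k+1}$, insert points of $A$ so that consecutive projections onto $u$ differ by at most $1/k$. After relabeling, (3) holds.

Next, $\|\xi_k\|=O(1+|\tau_k|)$, since otherwise $B\cap u^\perp$ would contain a unit vector. Together with (3), this shows that $d_k:=\|\xi_{k+1}-\xi_k\|$ satisfies
$$d_k=O(1+\|\xi_j\|),\qquad|\tau_{k+1}-\tau_k|=o(1+\|\xi_j\|)\qquad(j=k,\,k+1). \tag{4}$$

Define $R_1:=1$ and $\log(R_{k+1}/R_k):=4k(1+d_k)$. Let $\lambda_k(r)$ be affine in $\log r$, with $\lambda_k(R_k)=-2$ and $\lambda_k(R_{k+1})=2$. Then $d_k\,r|\lambda_k'(r)|\le1/k$. For $R_k\le r=\|x\|\le R_{k+1}$, put
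$$f(x):=\min\Big\{\langle\xi_k,x\rangle+d_k[\lambda_k(r)]_+\,r,\ \ \langle\xi_{k+1},x\rangle+d_k[-\lambda_k(r)]_+\,r\Big\}.$$
On $\mathbb B$, put $f:=\langle\xi_1,\cdot\rangle$. The minimum equals $\langle\xi_k,x\rangle$ where $\lambda_k\le-1$, and equals $\langle\xi_{k+1},x\rangle$ where $\lambda_k\ge1$. Hence $f$ is locally Lipschitz and $\nabla f(R_ku)=\xi_k$.

Suppose that the branch with vector $\xi_j$ is active at $x$, and let $\alpha=d_k[\pm\lambda_k(r)]_+$ be its coefficient of $r$. Its subgradients at $x$ lie in $\xi_j+(\alpha+1/k)\mathbb B$. If $\alpha>0$, the coefficient in the other branch is zero, so activity implies
$$\alpha\le|\langle\xi_{k+1}-\xi_k,\hat x\rangle|\le|\tau_{k+1}-\tau_k|+d_k\|\hat x-u\|.$$
By (F3), every $\zeta\in\partial f(x)$ therefore satisfies, for some $j\in\{k,k+1\}$,
$$\|\zeta-\xi_j\|\le|\tau_{k+1}-\tau_k|+d_k\|\hat x-u\|+1/k. \tag{5}$$
By (4), the right-hand side is $o(1+\|\xi_j\|)$ as $x\xrightarrow{u}\infty$. So the subgradients of $f$ produce exactly the cluster points and limit directions of $(\xi_k)$, and $f$ realizes $(A,B)$.

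If $B=\{0\}$, then $(\xi_k)$ is bounded. In that case (5) bounds all subgradients of $f$, and $f$ is Lipschitz. □

The Lipschitz case deserves a separate statement.

**Corollary 3.1** *A nonempty compact set $K$ equals $\partial f(\infty;u)$ for some Lipschitz function $f$ if and only if $\langle K,u\rangle$ is an interval.*

*Example 3.1* Every nonempty compact subset of $u^\perp$ occurs, whereas $\{0,u\}$ does not. Let $\mathcal C$ be the ternary Cantor set and $\Gamma$ the Cantor function. The set $\{(\Gamma(t),t)\mid t\in\mathcal C\}$ is totally disconnected and projects onto $[0,1]$. It therefore occurs for $u=(1,0)$.

*Remark 3.1* Corollary 3.1 also holds for the directional subdifferential at a finite point [10], where $x\xrightarrow{u}\infty$ is replaced by $x\to0$, $\hat x\to u$. For necessity, replace $\langle x,u\rangle>R$ by $\langle x,u\rangle<1/R$ in $W_{R,\theta}$, and choose $z$ before $y$. For sufficiency, take $\log(R_k/R_{k+1})=4k(1+d_k)$, and put $f(0)=0$ and $f=\langle\xi_1,\cdot\rangle$ outside $\mathbb B$. Estimate (5) is unchanged.

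### 3.3 Directional Subdifferentials at Infinity in All Directions

For a Lipschitz function $f$ and $t>0$, put $f_t(x):=f(tx)/t$, so that $\partial f_t(x)=\partial f(tx)$. A *blow-down* of $f$ is a locally uniform limit of $f_{t_k}$ with $t_k\to\infty$. Let $\mathcal L(f)$ be the set of blow-downs.

By the Arzelà–Ascoli theorem, $\mathcal L(f)$ is nonempty and compact, and $f_t$ approaches it as $t\to\infty$. It is invariant under $g\mapsto g_t$, and it does not change when $o(\|x\|)$ is added to $f$.

The following notion identifies the subgradients that can be created at scales invisible to a blow-down.

**Definition 3.1** Let $K\subset\mathbb R^n$ be compact. A *$K$-trap* is a bounded open convex set whose boundary does not meet $K$. For nonempty $D\subset K$, put
$$[D]_K:=\{\xi\in K\mid\xi\text{ belongs to every $K$-trap containing }D\}.$$

The set $[D]_K$ contains $K\cap\operatorname{co}D$ and every connected component of $K$ that meets $D$. The next two lemmas show that it is exactly the set we need.

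**Lemma 3.1** *Let $g_k$ be functions with a common Lipschitz constant, converging locally uniformly to $g$. Let $K$ be a compact set containing all cluster points of all sequences $\zeta_k\in\partial g_k(y_k)$ with $y_k\to u$. Then $\partial g(u)\subset K$. If moreover $u_k\to u$ and $\widehat\partial g_k(u_k)\ni\xi_k\to\xi$, then $\xi\in[\partial g(u)]_K$.*

*Proof* The inclusion follows from (F5). Let $C\supset\partial g(u)$ be a $K$-trap, and suppose that $\xi\notin C$. Since $\xi\in K$, it lies outside the closure of $C$. Hence $\langle\xi,z\rangle>\sigma_C(z)$ for some $z$.

For large $k$, the same inequality holds for $\xi_k$. By the definition of regular subgradients, there are $s_k\downarrow0$ such that $p_k:=u_k+s_kz$ satisfies
$$g_k(p_k)>g_k(u_k)+\sigma_C(p_k-u_k).$$
Thus the function $\varphi_k(y):=g_k(y)+\sigma_C(p_k-y)$ has $\varphi_k(u_k)<\varphi_k(p_k)$.

Choose $\rho,\kappa>0$ so that $\partial g(y)+\kappa\mathbb B\subset C$ on $\mathbb B_\rho(u)$. By (F4), the limit function $\varphi(y):=g(y)+\sigma_C(u-y)$ satisfies
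$$\varphi(y)\ge\varphi(u)+\kappa\|y-u\|\qquad(y\in\mathbb B_\rho(u)).$$
Since $\varphi_k\to\varphi$ uniformly on this ball, minimizers $y_k$ of $\varphi_k$ over the ball converge to $u$. Also $y_k\ne p_k$ for large $k$.

By (F2), $\partial g_k(y_k)$ meets $\partial\sigma_C(p_k-y_k)$. The latter set lies in the boundary of $C$, because $p_k-y_k\neq0$. Passing to the limit gives a point of $K$ on that boundary, a contradiction. □

**Lemma 3.2** *Let $g$ be Lipschitz, let $K\supset\partial g(u)$ be compact, let $\xi\in[\partial g(u)]_K$, and let $\varepsilon>0$. There is $\rho\in(0,\varepsilon]$ with the following property. For every $\gamma>0$, there is a Lipschitz function $\phi$ on $O:=\{x\mid\|x-u\|<2\rho\}$ such that*
$$|\phi-g|\le\gamma,\qquad\partial\phi(x)\subset K+\varepsilon\mathbb B\quad(x\in O), \tag{6}$$
*and $\phi$ is affine with gradient $\xi$ near $u$.*

*Proof* By translation, assume that the base point is $0$ and that $g(0)=0$. Choose $\rho\in(0,\varepsilon]$ so that $\partial g(x)\subset K+\varepsilon\mathbb B$ for $\|x\|<3\rho$. Call a Lipschitz function $\phi$ on $O$ *$\gamma$-admissible* if it satisfies (6) and $\phi(0)=0$.

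Let $P$ be the set of vectors $p$ such that, for every $\gamma>0$, some $\gamma$-admissible $\phi$ satisfies
$$\phi(x)\le\langle p,x\rangle+\gamma\|x\|\quad\text{near }0. \tag{7}$$
The set $P$ is closed. It is bounded because admissible functions have a common Lipschitz constant. It is convex because the minimum of two $\gamma$-admissible functions is $\gamma$-admissible by (F3), and a minimum lies below every convex combination.

The functions $g(\cdot+z)-g(z)$, with $z\to0$ through points of differentiability, show that $P$ contains every limit of $\nabla g(z)$. Hence $\partial g(0)\subset P$ by (F4).

*Claim. If $q\in K$ and $d_P(q)<\varepsilon$, then for every $\gamma>0$ some $\gamma$-admissible function equals $\langle q,\cdot\rangle$ near $0$. In particular, $q\in P$.*

Take $p\in P$ and $\gamma'\in(0,\gamma/2]$ with $\|p-q\|+\gamma'<\varepsilon$. Let $\phi$ be $\gamma'$-admissible and satisfy (7), with $\gamma'$ in place of $\gamma$, on a ball $\mathbb B_s\subset O$. For $\beta>0$, put
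$$\psi(x):=\langle q,x\rangle+\varepsilon[\|x\|-\beta]_+-\beta .$$
Then $\partial\psi\subset q+\varepsilon\mathbb B$ and $\psi(0)<\phi(0)$. On $\mathbb B_s$ we have
$$\psi(x)-\phi(x)\ge(\varepsilon-\|p-q\|-\gamma')\|x\|-(1+\varepsilon)\beta .$$
Choose $\beta$ so small that the right-hand side is positive for $\|x\|=s$ and $(1+\varepsilon)\beta\le\gamma/2$.

Define $\tilde\phi:=\beta+\min\{\phi,\psi\}$ on $\mathbb B_s$, and $\tilde\phi:=\beta+\phi$ on the rest of $O$. Then $|\tilde\phi-\phi|\le\gamma/2$, so $\tilde\phi$ is $\gamma$-admissible by (F3). It equals $\langle q,\cdot\rangle$ near $0$, which proves the claim.

By the claim, no point of $K$ has distance exactly $\varepsilon/2$ from $P$. Thus $\{p\mid d_P(p)<\varepsilon/2\}$ is a $K$-trap containing $\partial g(0)$. It therefore contains $\xi$, and we apply the claim with $q=\xi$. □

The third lemma removes all subgradients that the blow-downs do not force.

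**Lemma 3.3** *Let $f_0$ be Lipschitz, and let $F:\mathbb S\rightrightarrows\mathbb R^n$ have compact graph. Suppose that $\partial g(u)\subset F(u)$ for all $g\in\mathcal L(f_0)$ and $u\in\mathbb S$. Then there is a Lipschitz function $\tilde f=f_0+o(\|x\|)$ with $\partial\tilde f(\infty;u)\subset F(u)$ for all $u$.*

*Proof* By scaling invariance, $\partial g(x)\subset F(\hat x)$ for all $g\in\mathcal L(f_0)$ and $x\ne0$. Since the rescalings of $f_0$ approach $\mathcal L(f_0)$, there are positive numbers $\varepsilon_j\downarrow0$ and functions $G_j\in\mathcal L(f_0)$, $j\ge0$, with
$$|G_j-f_0|\le2^j\varepsilon_j\quad\text{on }\mathbb B_{2^{j+1}} .$$
For $j\ge1$, put $H_j(x):=G_j(x)+4\varepsilon_{j-1}\big|\|x\|-2^j\big|$. Then
$$H_{j+1}-H_j\ge2^j(4\varepsilon_j-\varepsilon_j-2\varepsilon_{j+1})>0\quad\text{on }\|x\|=2^j,$$
$$H_j-H_{j+1}\ge2^j(4\varepsilon_{j-1}-\varepsilon_j-2\varepsilon_{j+1})>0\quad\text{on }\|x\|=2^{j+1}.$$
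Define $\tilde f:=\min\{H_j,H_{j+1}\}$ for $2^j\le\|x\|\le2^{j+1}$, and $\tilde f:=H_1$ on $\mathbb B_2$. The inequalities show that $\tilde f=H_j$ near the sphere of radius $2^j$. Hence $\tilde f$ is Lipschitz, and $\tilde f=f_0+o(\|x\|)$.

On the $j$th annulus, (F2) and (F3) give $\partial\tilde f(x)\subset F(\hat x)+4\varepsilon_{j-1}\mathbb B$. The conclusion follows because the graph of $F$ is closed. □

We can now characterize the entire mapping.

**Theorem 3.3** *Let $f_0$ be Lipschitz and let $F:\mathbb S\rightrightarrows\mathbb R^n$. There is a Lipschitz function $f=f_0+o(\|x\|)$ with*
$$\partial f(\infty;u)=F(u)\quad\text{for all }u\in\mathbb S$$
*if and only if $F$ has compact graph and, for every $u\in\mathbb S$,*

*(i) $\partial g(u)\subset F(u)$ for all $g\in\mathcal L(f_0)$;*

*(ii) $F(u)=\bigcup_{g\in\mathcal L(f_0)}[\partial g(u)]_{F(u)}$.*

*Proof* **Necessity.** The graph of $\partial f(\infty;\cdot)$ is bounded, and it is closed by a diagonal argument. Also $\mathcal L(f)=\mathcal L(f_0)$. If $t_k\to\infty$ and $f_{t_k}\to g$, then Lemma 3.1 applies with $g_k=f_{t_k}$ and $K=F(u)$. This gives (i).

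Given $\xi\in F(u)$, take $t_k\to\infty$, unit vectors $u_k\to u$, and $\xi_k\in\widehat\partial f(t_ku_k)$ with $\xi_k\to\xi$. Along a subsequence, $f_{t_k}$ converges to some $g\in\mathcal L(f_0)$. Lemma 3.1 gives $\xi\in[\partial g(u)]_{F(u)}$, which proves (ii).

**Sufficiency.** Let $\tilde f$ be given by Lemma 3.3. Choose a sequence $(u_i,\xi_i)$ in the graph of $F$ that has every point of the graph as a cluster point. By (ii), there are $g_i\in\mathcal L(f_0)=\mathcal L(\tilde f)$ with $\xi_i\in[\partial g_i(u_i)]_{F(u_i)}$.

Apply Lemma 3.2 to $g_i$, $u_i$, $F(u_i)$ and $\xi_i$, with $\varepsilon_i:=2^{-i}$. We obtain $\rho_i\le\varepsilon_i$ and, for $\gamma_i:=\varepsilon_i\rho_i/8$, a function $\phi_i$. Choose $t_i>0$ with $t_{i+1}>4t_i$ and $|\tilde f_{t_i}-g_i|\le\gamma_i$ on $\mathbb B_2$. Put
$$\psi_i(x):=\phi_i(x)+\varepsilon_i\big(\|x-u_i\|-\rho_i/2\big).$$
On $\mathbb B_{\rho_i}(u_i)$ we have $|\phi_i-\tilde f_{t_i}|\le\varepsilon_i\rho_i/4$. Consequently, the difference $\psi_i-\tilde f_{t_i}$ is negative at the center, positive on the boundary, and at most $\varepsilon_i\rho_i$ in absolute value.

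The balls $E_i:=t_i\mathbb B_{\rho_i}(u_i)$ are disjoint and locally finite. Define
$$f(x):=\begin{cases}\min\{\tilde f(x),\,t_i\psi_i(x/t_i)\},&x\in E_i,\\ \tilde f(x),&x\notin\bigcup_iE_i.\end{cases}$$
Then $f=\tilde f$ near the boundary of each $E_i$, and $f-\tilde f=o(\|x\|)$. For $x\in E_i$,
$$\partial f(x)\subset\partial\tilde f(x)\cup\big(F(u_i)+2\varepsilon_i\mathbb B\big),\qquad\|\hat x-u_i\|\le2\rho_i .$$
So $f$ is Lipschitz, and closedness of the graph gives $\partial f(\infty;u)\subset F(u)$.

Near $t_iu_i$, the function $f$ is the sum of an affine function with gradient $\xi_i$ and $\varepsilon_i\|\cdot-t_iu_i\|$. Hence $\xi_i\in\partial f(t_iu_i)$. The choice of $(u_i,\xi_i)$ now gives the reverse inclusion. □

The next two examples show that condition (ii) is not topological and that the union in it is needed.

*Example 3.2* In $\mathbb R^2$, let $X:=[-e_1,e_1]\cup[-e_2,e_2]$ and $0<s\le1$. Put
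$$F(e_1):=K_s:=X\cup\{(s,s)\},\qquad F(u):=\{0\}\quad(u\ne e_1).$$
The sets $K_s$ are homeomorphic to one another. All values of $F$ satisfy the condition of Corollary 3.1, and (i) holds for $f_0=0$.

By (i), any Lipschitz function realizing $F$ has $0$ as its only blow-down. Every $K_s$-trap containing $0$ contains the connected set $X$, and hence $\operatorname{co}X$. If $s>1/2$, a small convex open neighborhood of $\operatorname{co}X$ is a trap omitting $(s,s)$. Thus $F$ is realized by a Lipschitz function exactly when $s\le1/2$.

*Example 3.3* Let $u=e_1$ and $K:=\bigcup_{j=0}^2\big([j,j+1]\times\{j\}\big)$. By Corollary 3.1, $K=\partial f(\infty;u)$ for some Lipschitz $f$. No such $f$ has a unique blow-down.

Indeed, a unique blow-down $h$ would be positively homogeneous. Its regular subgradients satisfy $\langle\xi,x\rangle=h(x)$, so $\langle\partial h(u),u\rangle=\{h(u)\}$. Thus $\partial h(u)$ would lie on one vertical line. It would then be contained in one of the $K$-traps $(-1,4)\times(-\frac12,\frac32)$ and $(-1,4)\times(\frac12,\frac52)$. Neither contains $K$, contrary to (ii).

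## 4 Applications

Call $F:\mathbb S\rightrightarrows\mathbb R^n$ *realizable* if $F=\partial f(\infty;\cdot)$ for some Lipschitz function $f$. Throughout this section, $F$ has compact graph and nonempty values. For three natural classes of mappings, we eliminate $f_0$ from Theorem 3.3.

### 4.1 Connected and Convex Values

For connected values, one homogeneous function decides the question.

**Corollary 4.1** *A mapping $F$ with connected values is realizable if and only if some positively homogeneous Lipschitz function $h$ satisfies $\partial h(u)\subset F(u)$ for all $u\in\mathbb S$.*

*Proof* Given $h$, apply Theorem 3.3 with $f_0=h$. Here $\mathcal L(h)=\{h\}$, and connectedness gives (ii).

Conversely, let $f$ realize $F$, and put $h(x):=\min_{g\in\mathcal L(f)}g(x)$. This function is Lipschitz. It is positively homogeneous because $\mathcal L(f)$ is scaling invariant.

For $x\neq0$, choose $g\in\mathcal L(f)$ with $g(x)=h(x)$. Since $g\ge h$, we get $\widehat\partial h(x)\subset\widehat\partial g(x)\subset F(\hat x)$. Passing to limits gives $\partial h(u)\subset F(u)$. □

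For convex values, the criterion involves $F$ alone. It is an analogue at infinity of the line-integral conditions in [5]. Let $L$ bound the norms of the values of $F$, and put
$$\sigma(x,v):=\sigma_{F(\hat x)}(v)\quad(x\ne0),\qquad\sigma(0,v):=L\|v\|.$$

**Corollary 4.2** *A mapping $F$ with convex values is realizable if and only if*
$$\int_0^1\sigma(\pi(s),\pi'(s))\,ds\ge0$$
*for every closed polygonal path $\pi:[0,1]\to\mathbb R^n$.*

*Proof* Necessity follows by applying (F4) along $\pi$ to the function $h$ of Corollary 4.1.

Conversely, let $h(x)$ be the infimum of the same integral over polygonal paths from $0$ to $x$. Closing each path with a segment shows that $h(x)\ge-L\|x\|$. Scaling paths shows that $h$ is positively homogeneous. Appending a segment gives
$$h(x+tv)-h(x)\le\int_0^t\sigma(x+sv,v)\,ds\qquad(t>0),$$
so $h$ is Lipschitz.

At a point of differentiability $x\neq0$, upper semicontinuity of $\sigma(\cdot,v)$ yields $\langle\nabla h(x),v\rangle\le\sigma(x,v)$ for all $v$. Hence $\nabla h(x)\in F(\hat x)$. By (F4) and convexity, $\partial h(u)\subset F(u)$, and Corollary 4.1 applies. □

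### 4.2 Small Values and Minimal Subdifferentials

Small subdifferentials are rigid, and they determine the function up to a sublinear error. The next result covers, in particular, finite and countable values.

**Corollary 4.3** *Suppose that each $F(u)$ has zero one-dimensional Hausdorff measure. Then $F$ is realizable if and only if some positively homogeneous Lipschitz function $h$ satisfies*
$$\partial h(u)\subset F(u)\subset\operatorname{co}\partial h(u)\qquad(u\in\mathbb S).$$
*In this case $\langle F(u),u\rangle=\{h(u)\}$, and every Lipschitz function realizing $F$ equals $h+o(\|x\|)$.*

*Proof* Let $D\subset F(u)$ be nonempty and compact. The Lipschitz function $d_{\operatorname{co}D}$ maps $F(u)$ onto a null subset of $\mathbb R$. Hence $\{d_{\operatorname{co}D}<r\}$ is an $F(u)$-trap for arbitrarily small $r>0$, and
$$[D]_{F(u)}=F(u)\cap\operatorname{co}D .$$
Sufficiency now follows from Theorem 3.3 with $f_0=h$.

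Conversely, let $f$ realize $F$. By Corollary 3.1, $\langle F(u),u\rangle$ is an interval of length zero. Denote its only point by $h(u)$, and extend $h$ by positive homogeneity.

For $g\in\mathcal L(f)$, condition (i) and (F4), applied in both directions along a ray, give $g(tu)=th(u)$. Thus $\mathcal L(f)=\{h\}$. So $h$ is Lipschitz and $f=h+o(\|x\|)$. The two inclusions are conditions (i) and (ii). □

Finally, a single sublinear perturbation makes the subdifferential as small as possible in all directions simultaneously.

**Corollary 4.4** *Let $f_0$ be Lipschitz, and let $F_0$ be the mapping whose graph is the closure of*
$$\{(u,\xi)\mid u\in\mathbb S,\ \xi\in\partial g(u)\text{ for some }g\in\mathcal L(f_0)\}.$$
*Every Lipschitz function $f=f_0+o(\|x\|)$ satisfies $F_0(u)\subset\partial f(\infty;u)$ for all $u$. For at least one such function, equality holds for all $u$.*

*Proof* The inclusion follows from Theorem 3.3(i) and closedness of the graph. Lemma 3.3, applied to $F_0$, gives a function with the opposite inclusion. □

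## 5 Conclusions

In a fixed direction, the normal cones and subdifferentials at infinity of [13] are now characterized for arbitrary closed sets and l.s.c. functions. For Lipschitz functions, the whole mapping $u\mapsto\partial f(\infty;u)$ is characterized in terms of blow-downs and traps.

Two problems are not settled here.

1. Theorem 3.3 requires Lipschitz continuity. An all-direction characterization for general l.s.c. functions and for normal cones remains open.
2. Our constructions use concave kinks. It would be interesting to know which mappings are realized by $C^1$ functions.
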